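\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{parskip,geometry,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\epr}{\hfill$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Online Large-Margin Guarantees via Weak Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mistake bounds for online linear classifiers usually depend on where the origin is placed. Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen proved that their online maximum margin algorithm has mistake and margin bounds free of this dependence. Their proof rests on strong duality for the maximum margin problem. We give a short, self-contained proof of the same bounds, with the same constant, that uses no strong duality and no optimality conditions. We follow the distance between the algorithm's two certificates and observe that a duality gap could only help. The norm need not be strictly convex. We also show that the original statement needs a tie-breaking proviso at one endpoint. For the Euclidean norm, the same argument removes the logarithmic factor from the mistake bound.
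\end{abstract}

\section{Introduction}\label{sec:intro}

An online classifier labels a stream of feature vectors one at a time, and learns each true label only after committing to a prediction. When a hyperplane separates the two classes with a positive margin, one can hope to bound the number of mistakes independently of the length of the stream. Novikoff \cite{Novikoff} obtained such a bound for Rosenblatt's perceptron \cite{Rosenblatt}. Later methods, including ROMMA \cite{LiLong}, ALMA \cite{Gentile} and PUMMA \cite{PUMMA}, also approximate the maximum margin. Their guarantees involve the lengths of the feature vectors, and so change when the data are translated.

A second line of work treats margin maximization as the search for the closest points of two convex hulls; see Bennett and Bredensteiner \cite{BB}. Improving a candidate by a line search towards a data point is the basic step of Gilbert's algorithm \cite{Gilbert,GJ}, of Kozinec's algorithm (see \cite{FH}), and of Kalantari's triangle algorithm \cite{Kalantari}. Closest to our analysis is that of Har-Peled, Roth and Zimak \cite{HRZ}, as presented in \cite{HP}. They keep one point in each hull and show that every margin violation shortens the distance between the two. This gives a bound in terms of the margin and the diameter of the whole data set. These analyses are all Euclidean.

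Ho-Nguyen, K{\i}l{\i}n\c{c}-Karzan, Nguyen and Shen \cite{HKNS} proposed an online algorithm that maintains such a pair of points, called dual certificates, for any smooth and strictly convex norm. Their main result \cite[Theorem~4.1]{HKNS} bounds the number of margin violations, simultaneously over a range of scales, in translation-invariant terms. The only proof that we know is the original one. It first uses conic duality and the KKT conditions to recover the maximum margin and its classifier from the certificates. Four more lemmas then show that the margin of the stored points decreases geometrically and cannot fall too low.

In this paper, we prove the theorem without strong duality. We measure progress by the distance between the certificates, as in \cite{HRZ,HP}. The algorithm and the theorem are both phrased in terms of the margin, so it may seem necessary to know that the margin equals half this distance. Our observation is that the trivial inequality suffices. Equality is needed only at the start, when just two points are stored, and afterwards any gap would make a violation more productive. Deriving mistake bounds from dual progress and weak duality is a general idea developed by Shalev-Shwartz and Singer \cite{SS}. The contraction constant, and the compactness argument showing that it is below one, come from \cite{HKNS}. No result of these papers is assumed below.

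Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:algorithm} recalls the algorithm and proves the weak duality inequality. Section~\ref{sec:guarantees} proves the theorem and explains the proviso on ties. Section~\ref{sec:comparisons} gives the sharper Euclidean mistake bound and compares the two proofs.

\section{Problem description}\label{sec:problem}

We equip $\bbR^d$ with a norm $\|\cdot\|$, whose dual is written $\|\cdot\|_*$.

\begin{assumption}\label{ass:norm}
The gradient $\ell(x):=\nabla\|x\|$ exists at every $x\neq0$.
\end{assumption}

We use the standard identities $\|\ell(x)\|_*=1$, $\ell(x)^\top x=\|x\|$ and $\ell(cx)=\ell(x)$ for $c>0$.

In round $t$ the learner holds a classifier $(w_t,b_t)$ and sees $x_t\in\bbR^d$. It predicts $\sign(w_t^\top x_t+b_t)$, with $\sign(0)=+1$, and is then told the label $y_t\in\{\pm1\}$. In subscripts we shorten the labels to $+$ and $-$. For $w\neq0$, the \emph{margin} of $(w,b)$ at a labeled point is
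\[
\gamma(x,y;w,b):=\frac{\max\{0,\,y(w^\top x+b)\}}{\|w\|_*}.
\]

\begin{assumption}\label{ass:data}
There are $\gamma_*>0$, $D<\infty$ and $(w_*,b_*)$ with $\|w_*\|_*=1$ such that $y_t(w_*^\top x_t+b_*)\geq\gamma_*$ for all $t$, and $\|x_t-x_{t'}\|\leq D$ whenever $y_t=y_{t'}$. We put $r:=D/\gamma_*$.
\end{assumption}

Let $C_y$ be the convex hull of all feature vectors with label $y$. Halfspaces and balls are convex, so Assumption~\ref{ass:data} extends to the hulls:
\begin{equation}\label{eq:hulls}
y(w_*^\top v+b_*)\geq\gamma_*\quad\text{and}\quad\|v-v'\|\leq D\qquad\text{for all }v,v'\in C_y.
\end{equation}

\begin{remark}[The original assumptions]
In \cite{HKNS}, $\gamma_*$ is the largest admissible margin, $D$ is the smallest admissible diameter bound, and the norm is also strictly convex. That setting is a special case of ours.
\epr
\end{remark}

\section{The online maximum margin algorithm}\label{sec:algorithm}

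For nonempty finite sets $V_+,V_-\subset\bbR^d$, define
\begin{align}
\gamma(V_+,V_-)&:=\sup_{\|w\|_*=1,\ b\in\bbR}\ \min_{y\in\{\pm1\},\ v\in V_y}\gamma(v,y;w,b),\label{eq:primal}\\
\tau(V_+,V_-)&:=\min\bigl\{\|v_+-v_-\|:\ v_+\in\conv(V_+),\ v_-\in\conv(V_-)\bigr\}.\label{eq:dual}
\end{align}
The two points of any minimizing pair in \eqref{eq:dual} are called \emph{dual certificates}. Algorithm~\ref{alg:omm} restates the method of \cite{HKNS}, in both of its implementations. Its initialization makes at most two mistakes. If only one label ever occurs, the loop is never reached and there is nothing more to count, so we assume that both occur.

\begin{algorithm}[ht]
\caption{Online Maximum Margin \cite{HKNS}}\label{alg:omm}
\KwIn{A norm $\|\cdot\|$ and an aggressiveness parameter $\rho\in[0,1]$.}
Predict $+1$ on $x_1$, then predict $y_1$ until a point with label $-y_1$ arrives\;
Store that point and $x_1$, by label, as singletons $V_{3,y}=\{v_{3,y}\}$, and number the next round $t=3$\;
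\For{$t=3,4,\ldots$}{
  $\gamma_t:=\gamma(V_{t,+},V_{t,-})$, \ $w_t:=\ell(v_{t,+}-v_{t,-})$, \ $b_t:=-\frac12w_t^\top(v_{t,+}+v_{t,-})$\;
  Predict on $x_t$ with $(w_t,b_t)$, observe $y_t$, and put $a_t:=y_t(w_t^\top x_t+b_t)$\;
  \eIf{$a_t<\rho\gamma_t$ (an update)}{
    For both labels $y$, put $V_{t+1,y}:=V_{t,y}$ (na\"{\i}ve implementation) or $V_{t+1,y}:=\{v_{t,y}\}$ (efficient implementation)\;
    Add $x_t$ to $V_{t+1,y_t}$\;
    Let $v_{t+1,+},v_{t+1,-}$ be dual certificates for $V_{t+1,+},V_{t+1,-}$\;
  }{
    Keep the sets and the certificates unchanged\;
  }
}
\end{algorithm}

The quantity that we follow is
\[
\tau_t:=\|v_{t,+}-v_{t,-}\|.
\]
Whenever $\tau_t>0$, substituting the formulas for $w_t$ and $b_t$ gives
\begin{equation}\label{eq:midpoint}
y(w_t^\top v_{t,y}+b_t)=\tfrac12w_t^\top(v_{t,+}-v_{t,-})=\tau_t/2\qquad\text{for both labels }y.
\end{equation}
The next lemma is all the duality that we need. It also shows, round by round, that $\tau_t>0$, so that $w_t$ is well defined.

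\begin{lemma}\label{lem:weak}
For every $t\geq3$ we have $v_{t,y}\in C_y$ and $\gamma_*\leq\gamma_t\leq\tau_t/2$. Moreover, $\gamma_3=\tau_3/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Each stored point is a data point or an earlier certificate of the same label, so $v_{t,y}\in\conv(V_{t,y})\subseteq C_y$ by induction. By \eqref{eq:hulls}, taking $(w_*,b_*)$ in \eqref{eq:primal} gives $\gamma_t\geq\gamma_*$.

Suppose that $(w,b)$, with $\|w\|_*=1$, has margin at least $g>0$ at all stored points. Then $y(w^\top v_{t,y}+b)\geq g$ for both labels, by convexity. Adding these two inequalities gives $2g\leq w^\top(v_{t,+}-v_{t,-})\leq\tau_t$. Hence $\gamma_t\leq\tau_t/2$. At $t=3$ only the certificates are stored, so $(w_3,b_3)$ attains this bound by \eqref{eq:midpoint}.
\end{proof}

\section{Performance guarantees}\label{sec:guarantees}

Given $\phi<1$, call a round $t\geq3$ a \emph{violation} if $\gamma(x_t,y_t;w_t,b_t)\leq\phi\gamma_t$, and let $m(\phi)$ be the number of violations. The algorithm makes at most $m(0)+2$ mistakes. Since $\gamma_t\geq\gamma_*$, the count $m(\phi)$ also bounds the number of rounds $t\geq3$ with margin at most $\phi\gamma_*$.

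The guarantee is expressed through the constant of \cite{HKNS},
\begin{equation}\label{eq:kappa}
\kappa(r,\phi):=\max_{(u,z)\in K}f(u,z),\qquad f(u,z):=\min_{\beta\in[0,1]}\|u-\beta z\|,
\end{equation}
where
\[
K:=\bigl\{(u,z):\ \|u\|=1,\ \ \|z\|\leq r/2,\ \ \ell(u)^\top z\geq(1-\phi)/2\bigr\}.
\]
We first check that this constant is a contraction factor, by the argument of \cite[Lemma~4.3]{HKNS}.

\begin{lemma}\label{lem:kappa}
If $1-r\leq\phi<1$, then the maximum in \eqref{eq:kappa} is attained and $(1+\phi)/2\leq\kappa(r,\phi)<1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Let $\eta:=(1-\phi)/2$. For any unit vector $u$ we have $(u,\eta u)\in K$ and $f(u,\eta u)\geq1-\eta=(1+\phi)/2$. By convexity of the norm, the last constraint in $K$ is equivalent to $\|u+sz\|\geq1+s\eta$ for all $s>0$. Thus $K$ is closed and bounded, and the Lipschitz function $f$ attains its maximum on it. At a maximizer, $\beta\mapsto\|u-\beta z\|$ starts from the value $1$ with slope $-\ell(u)^\top z<0$, so $f(u,z)<1$.
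\end{proof}

We can now prove the main theorem of \cite{HKNS}. A \emph{tie} is a round with $a_t=\rho\gamma_t$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:norm} and~\ref{ass:data} hold, and let $\rho\in[0,1]$. Every run of either implementation of Algorithm~\ref{alg:omm} satisfies, for all $\phi<\rho$,
\[
m(\phi)\leq
\begin{cases}
0,&\text{if }\phi<1-r,\\[4pt]
\dfrac{\log(\gamma_3/\gamma_*)}{-\log\kappa(r,\phi)},&\text{if }\phi\geq1-r.
\end{cases}
\]
At $\phi=\rho<1$ the first case holds as stated. The second holds if ties are left out of the count, or if the algorithm also updates at ties.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\phi<0$, there are no violations and the bound is nonnegative (read it as $0$ if $\kappa=0$). So let $\phi\geq0$, in which case a violation means $a_t\leq\phi\gamma_t$. In round $t$, put
\[
u:=\frac{v_{t,+}-v_{t,-}}{\tau_t},\qquad z:=\frac{y_t(v_{t,y_t}-x_t)}{\tau_t}.
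\]
Moving $v_{t,y_t}$ a fraction $\beta\in[0,1]$ of the way to $x_t$ turns the difference of the certificates into $\tau_t(u-\beta z)$. At an update of either implementation, the resulting pair is feasible for the new problem \eqref{eq:dual}. Hence every update satisfies
\begin{equation}\label{eq:step}
\tau_{t+1}\leq f(u,z)\,\tau_t\leq\tau_t,
\end{equation}
and in all other rounds $\tau_{t+1}=\tau_t$.

At a violation, Lemma~\ref{lem:weak} gives $a_t\leq\phi\gamma_t\leq\phi\tau_t/2$ and $\tau_t\geq2\gamma_*$. Therefore, by \eqref{eq:hulls} and \eqref{eq:midpoint},
\begin{equation}\label{eq:chain}
\frac{1-\phi}{2}\ \leq\ \frac{\tau_t/2-a_t}{\tau_t}\ =\ \ell(u)^\top z\ \leq\ \|z\|\ \leq\ \frac{D}{\tau_t}\ \leq\ \frac r2.
\end{equation}
This is impossible if $\phi<1-r$, which proves the first case. Otherwise it says that $(u,z)\in K$, so $f(u,z)\leq\kappa(r,\phi)$. If $n$ of the rounds before round $T$ are both violations and updates, then \eqref{eq:step} and Lemma~\ref{lem:weak} yield
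\[
\gamma_*\leq\tau_T/2\leq\kappa(r,\phi)^n\,\tau_3/2=\kappa(r,\phi)^n\,\gamma_3.
\]
As $0<\kappa(r,\phi)<1$, taking logarithms gives the claimed bound on $n$, for every $T$. Finally, a violation has $a_t\leq\phi\gamma_t\leq\rho\gamma_t$ with $\gamma_t>0$, so it is an update unless $\phi=\rho$ and it is a tie. The update test was used only in this last sentence, so the argument also covers the version that updates at ties.
\end{proof}

The statement in \cite{HKNS} includes $\phi=\rho$ with no proviso, although the lemma behind it \cite[Lemma~4.4]{HKNS} assumes the strict inequality $a_t<\phi\gamma_t$. Without a proviso the endpoint case is false, as the next example shows.

\begin{example}\label{ex:ties}
Take the Euclidean plane and any $\rho\in[0,1)$. Present $(0,1)$ with label $+1$, then $(0,-1)$ with label $-1$, and then $(1,-\rho)$ with label $-1$ forever. A horizontal line strictly separates the two classes, so Assumption~\ref{ass:data} holds. We have $w_3=(0,1)$, $b_3=0$ and $\gamma_3=1$. Every round $t\geq3$ is then a tie, no update occurs, and $m(\rho)=\infty$. For $\rho=0$, all these rounds are actual mistakes.
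\epr
\end{example}

\begin{remark}[Inexact certificates]\label{rem:inexact}
Optimality of the certificates enters only through \eqref{eq:step}. Theorem~\ref{thm:main} therefore still holds if an update returns any points $v_{t+1,y}\in\conv(V_{t+1,y})$ whose distance satisfies \eqref{eq:step}. For example, the na\"{\i}ve implementation may start a descent method for \eqref{eq:dual} from the best pair on the segment and stop it at any time. For such variants the identity $\gamma_t=\tau_t/2$ can fail.
\epr
\end{remark}

\section{Explicit guarantees and theoretical comparisons}\label{sec:comparisons}

We now specialize the argument to the $\ell_2$-norm, and then set it beside the original proof.

\subsection{A mistake bound for the \texorpdfstring{$\ell_2$}{l2}-norm}

For the $\ell_2$-norm, Ho-Nguyen et al.\ deduce from their theorem that there are at most two mistakes when $r<1$, and $O(r^2\log r)$ mistakes for large $r$. The last inequality in \eqref{eq:chain} is wasteful while $\tau_t$ is large, and omitting it improves both statements. The same effect is exploited in \cite{HRZ,HP}, by dividing the run into epochs.

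\begin{corollary}\label{cor:l2}
Use the $\ell_2$-norm, and suppose that $\rho>0$ or that the algorithm updates at ties. Then Algorithm~\ref{alg:omm} makes at most $\max\{2,\,r^2-1\}$ mistakes in total. In particular, it makes at most two when $r<2$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:l2}]
Take $\phi=0$. If $D=0$, then $m(0)=0$ by Theorem~\ref{thm:main}. Otherwise $q_t:=4D^2/\tau_t^2$ is positive, nondecreasing and at most $r^2$. Every violation is an update, and by \eqref{eq:chain} it has $u^\top z\geq1/2$ and $\|z\|_2^2\leq q_t/4$. Thus \eqref{eq:step} gives
\[
q_t/q_{t+1}\leq\|u-\beta z\|_2^2\leq1-\beta+\beta^2q_t/4\qquad\text{for all }\beta\in[0,1].
\]
At the first violation, $\beta=1$ gives $q_{t+1}\geq4$. At each later one, $\beta=2/q_t$ gives $q_t/q_{t+1}\leq1-1/q_t$, and hence $q_{t+1}\geq q_t+1$. So either $m(0)=0$ or $m(0)+3\leq r^2$. The initialization adds at most two mistakes.
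\end{proof}

\subsection{Comparison of the two proofs}

Table~\ref{tab:comparison} lists what each proof uses. Both show that a positive quantity shrinks by the factor $\kappa(r,\phi)$ at each violation. They differ in the quantity chosen.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.41\textwidth}p{0.31\textwidth}@{}}
\toprule
& Proof in \cite{HKNS} & Present proof\\
\midrule
Norm & Differentiable and strictly convex & Differentiable\\[3pt]
Margin and distance & Equality, through a convex reformulation and its conic dual, with KKT conditions for the classifier (Lemma~3.1 there) & An inequality, by adding two constraints (Lemma~\ref{lem:weak})\\[3pt]
$\gamma_t\geq\gamma_*$ & One argument per implementation (Lemma~4.1 there) & Stored points lie in $C_y$ (Lemma~\ref{lem:weak})\\[3pt]
Progress at a violation & Sensitivity of the optimal margin to a new point, applied by label and by implementation (Lemmas~4.2 and~4.4 there) & One feasible pair, in \eqref{eq:step}, and the chain \eqref{eq:chain}\\[3pt]
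$\kappa<1$ & Compactness (Lemma~4.3 there) & The same (Lemma~\ref{lem:kappa})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab:comparison}
\end{table}

To contract the margin, the original proof passes from $\gamma_{t+1}$ to a distance and then back to $\gamma_t$. The return trip requires $\tau_t\leq2\gamma_t$ in every round, which is the nontrivial half of duality. That inequality is true for exact certificates, and it could also be derived from a separation theorem or from first-order optimality. By staying with $\tau_t$ we need it only at $t=3$, where it is the computation \eqref{eq:midpoint}. In later rounds the margin serves only as a threshold, and a smaller threshold only strengthens the first inequality in \eqref{eq:chain}.

\begin{thebibliography}{99}

\bibitem{BB}
K.~P. Bennett and E.~J. Bredensteiner.
Duality and geometry in SVM classifiers.
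In \emph{Proceedings of ICML}, 2000.

\bibitem{FH}
V.~Franc and V.~Hlav\'a\v{c}.
An iterative algorithm learning the maximal margin classifier.
\emph{Pattern Recognition}, 36(9):1985--1996, 2003.

\bibitem{GJ}
B.~G\"artner and M.~Jaggi.
Coresets for polytope distance.
In \emph{Proceedings of the 25th Symposium on Computational Geometry}, pages 33--42, 2009.

\bibitem{Gentile}
C.~Gentile.
A new approximate maximal margin classification algorithm.
\emph{Journal of Machine Learning Research}, 2:213--242, 2001.

\bibitem{Gilbert}
E.~G. Gilbert.
An iterative procedure for computing the minimum of a quadratic form on a convex set.
\emph{SIAM Journal on Control}, 4(1):61--80, 1966.

\bibitem{HP}
S.~Har-Peled.
A simple algorithm for maximum margin classification, revisited.
arXiv:1507.01563, 2015.

\bibitem{HRZ}
S.~Har-Peled, D.~Roth, and D.~Zimak.
Maximum margin coresets for active and noise tolerant learning.
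In \emph{Proceedings of IJCAI}, 2007.

\bibitem{HKNS}
N.~Ho-Nguyen, F.~K{\i}l{\i}n\c{c}-Karzan, E.~Nguyen, and L.~Shen.
Efficient online large-margin classification via dual certificates.
arXiv:2509.19670, 2025.

\bibitem{PUMMA}
K.~Ishibashi, K.~Hatano, and M.~Takeda.
Online learning of approximate maximum $p$-norm margin classifiers with bias.
In \emph{Proceedings of COLT}, 2008.

\bibitem{Kalantari}
B.~Kalantari.
An algorithmic separating hyperplane theorem and its applications.
arXiv:1412.0356, 2014.

\bibitem{LiLong}
Y.~Li and P.~M. Long.
The relaxed online maximum margin algorithm.
In \emph{Advances in Neural Information Processing Systems 12}, 1999.

\bibitem{Novikoff}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

\bibitem{Rosenblatt}
F.~Rosenblatt.
The perceptron: a probabilistic model for information storage and organization in the brain.
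\emph{Psychological Review}, 65(6):386--408, 1958.

\bibitem{SS}
S.~Shalev-Shwartz and Y.~Singer.
Online learning meets optimization in the dual.
In \emph{Proceedings of COLT}, pages 423--437, 2006.

\end{thebibliography}

\end{document}
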